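# Optimal and near-optimal strongly orthogonal decompositions of large random tensors by an augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract**
The strongly orthogonal rank of a tensor is the least number of nonzero entries it can have after an orthogonal change of basis in each mode. Hu replaced this count by the $l_1$-norm and proved that the limit points of an inexact augmented Lagrangian method are KKT points of the surrogate problem. This does not control the length of the decomposition, since for almost every tensor some KKT point has no zero entry. We add one curvature test to the stopping rule of the subproblem. For every tensor, the limit points are then KKT points with at least as many zero entries as the Hessian of the Lagrangian has negative eigenvalues. For a standard Gaussian $n\times\cdots\times n$ tensor of order $k\ge4$, with finitely many pairs $(n,k)$ excluded, much more holds with probability at least $1-\exp(-cn^{k-1}/k)$: from every starting point, every limit point is a strongly orthogonal rank decomposition, that is, a global minimizer of the $l_0$ problem. On the same event, so is every local minimizer of the surrogate. For order three, the length exceeds the rank by $O(n\log n)$ with high probability, out of $3n(n-1)/2$ entries that can be made zero. We also treat general formats and give a polynomial iteration bound for approximate decompositions.

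**Keywords** Strongly orthogonal rank · Augmented Lagrangian method · Global optimality · Random tensor

**Mathematics Subject Classification** 15A69 · 90C26 · 60B20

## 1 Introduction

A real tensor of format $n_1\times\cdots\times n_k$ has $N=n_1\cdots n_k$ entries, and a good choice of an orthonormal basis in each mode makes some of them vanish. Each surviving entry is one rank one term of a *strongly orthogonal decomposition*, in the terminology of Franc [8] and Kolda [12]. The number of terms is the *length* of the decomposition, and the least possible length is the *strongly orthogonal rank*.

Hu [9] expressed this rank as the minimum of the $l_0$-norm over an orbit of a product of orthogonal groups. He replaced the $l_0$-norm by the $l_1$-norm and applied an inexact augmented Lagrangian method (ALM). His main convergence result [9, Proposition 3.3] states that the iterates are bounded and that each limit point is a KKT point of the $l_1$ problem. His experiments often produced rank decompositions, and he asked for a theoretical justification of the surrogate. Three lines of earlier work bear on this question.

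The first is the convergence theory of such methods. ALMs for nonsmooth problems on general manifolds were analyzed in [7,20], and $O(\epsilon^{-3})$ oracle bounds were proved in [6,18]. A recent single-loop method attains $O(\epsilon^{-2})$ under a compatibility condition between the manifold and the regularizer [16]. Whole-sequence convergence of related smoothing methods is studied in [17]. In smooth nonlinear programming, negative curvature steps inside an ALM lead to second-order stationary points [1,3]. All these results concern stationarity for the problem handed to the algorithm. They do not compare the output with a solution of the $l_0$ problem.

The second is the generic value of the rank. The product of orthogonal groups has dimension $d=\sum_i n_i(n_i-1)/2$, so a parameter count suggests the value $N-d$; expected ranks are studied in [10]. Carteret, Higuchi and Sudbery [5] create $d$ zeros in a complex tensor by successive rank one approximations, provided no $n_i$ exceeds the product of the others. Their construction also works over the reals. Thus the value $N-d$ is not new, and special decompositions of this length can be built by other means. Our question is whether the $l_1$ model and the ALM attain it. The lengths $18,46,95,171,280$ in the last five rows of [9, Table 12] all equal $N-d$, which suggests that they often do.

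The third is the landscape of sparsity measures under orthogonality constraints. Entrywise costs on tensor orbits appear in [21]. Negative curvature at non-sparse points is a familiar theme in dictionary learning [19], and the local maxima of the $l_4$-norm on the orthogonal group were recently determined in [11]. We know of no result on the number of zeros at all local minimizers for a generic tensor.

Put $n=\max_i n_i$. Our contributions are as follows.

1. We add a curvature test to Hu's method. For every tensor, the conclusion of [9, Proposition 3.3] is retained, and the number of zeros at a limit point is at least the index of the Hessian of the Lagrangian (Theorem 3.5(i)).

2. Suppose that
$$\frac{2N}{kn}\ge C_0\,d\log N,\tag{1}$$
where $C_0$ is an absolute constant. This holds for all but finitely many cubical formats of order $k\ge4$. Then, outside a set of tensors of Gaussian measure at most $\exp(-cN/(kn))$, every limit point of every run is a global minimizer of the $l_0$ problem (Theorem 3.5(iii)). So is every local minimizer of the $l_1$ problem (Proposition 3.4).

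3. When (1) fails, the length exceeds the rank by at most $C_0k^2n^2d\log N/N$ with high Gaussian probability (Theorem 3.5(ii)). For $n\times n\times n$ tensors this is $O(n\log n)$, so the method finds a fraction $1-O(\log n/n)$ of the largest possible number of zeros.

4. On the same events, approximate decompositions with these length bounds are found in a number of iterations polynomial in $N$ and the reciprocal of the accuracy (Proposition 4.3).

The main step is a uniform curvature estimate. Under (1), the Hessian of the Lagrangian of a Gaussian tensor is, with high probability, negative definite on the entire orbit. With fewer than $d$ zeros, some direction preserves all the zeros to first order, and negative curvature gives descent in that direction.

The constant $C_0$ is not optimized, so (1) is a condition for large formats. We do not prove exact optimality for cubical tensors of order three. Examples show that neither the curvature test nor the exceptional set can simply be dropped.

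Section 2 collects preliminaries. Section 3 presents the method and the main theorem, and Section 4 treats the subproblem. Section 5 gives the examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

Throughout, $k\ge3$, all $n_i\ge2$, and $\mathbb T=\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_k}$. The numbers $N,n,d$ are as above, so $N\ge8$. The entry of $\mathcal B\in\mathbb T$ at a multi-index $x$ is $b_x$, and $Z(\mathcal B)=\{x:b_x=0\}$. The function $\operatorname{sign}$ acts entrywise, with $\operatorname{sign}(0)=0$.

We write $\|\cdot\|$ for the Hilbert–Schmidt norm of a tensor, matrix or operator, and $\|\cdot\|_{\rm op}$ for the operator norm. A *standard Gaussian tensor* has independent standard normal entries.

### 2.1 Matrix-tensor multiplication and its derivatives

Let $\mathbb G=\mathbb O(n_1)\times\cdots\times\mathbb O(n_k)$. An element $\mathbb U=(U_1,\dots,U_k)$ acts isometrically on $\mathbb T$ by $\mathbb U\cdot\mathcal A=(U_1\otimes\cdots\otimes U_k)\mathcal A$. Let $\mathfrak g$ be the $d$-dimensional space of tuples $\Omega=(\Omega_1,\dots,\Omega_k)$ of skew-symmetric matrices. Define
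$$|\Omega|^2=\frac k2\sum_i\|\Omega_i\|^2,\qquad D_\Omega=\sum_i I\otimes\cdots\otimes\Omega_i\otimes\cdots\otimes I.$$
The operator $D_\Omega$ is skew-symmetric, and $(e^{\Omega}\mathbb U)\cdot\mathcal A=e^{D_\Omega}(\mathbb U\cdot\mathcal A)$. Skew-symmetry gives $\operatorname{tr}\Omega_i=0$ and $\|\Omega_i\|_{\rm op}^2\le\|\Omega_i\|^2/2$. Hence
$$\|D_\Omega\|_{\rm op}\le\sum_i\|\Omega_i\|_{\rm op}\le|\Omega|,\qquad
\|D_\Omega\|^2=\sum_i\frac N{n_i}\|\Omega_i\|^2\ge\frac{2N}{kn}|\Omega|^2.\tag{2}$$

A large subspace contains a direction for which the ratio of these two norms is better. The proof is an extreme point argument of the kind used by Pataki [13].

**Lemma 2.1** *Every subspace $T\subseteq\mathfrak g$ of dimension $m\ge1$ contains an $\Omega\ne0$ with*
$$\|D_\Omega\|^2\ge\frac{mN}{k^2n^2}\,\|D_\Omega\|_{\rm op}^2.$$

*Proof* Let $\Omega$ be an extreme point of the compact convex set $\{\Omega\in T:\max_i\|\Omega_i\|_{\rm op}\le1\}$. Let $E_i=\ker(I-\Omega_i^{\mathsf T}\Omega_i)$ and $p_i=\dim E_i$. The matrix $\Omega_i$ preserves $E_i$ and $E_i^\perp$, and has norm less than one on $E_i^\perp$.

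Suppose that $H\in T$ and that each $H_i$ vanishes on $E_i$. By skew-symmetry, the range of $H_i$ lies in $E_i^\perp$. Thus $\Omega\pm tH$ belongs to the convex set for small $t$, which forces $H=0$. It follows that $m\le\sum_ip_in_i$. By (2),
$$\|D_\Omega\|^2\ge\sum_i\frac{Np_i}{n_i}\ge\frac{mN}{n^2},\qquad \|D_\Omega\|_{\rm op}\le k.\qquad\square$$

### 2.2 Optimization reformulation

Let $\mathcal A\in\mathbb T$ be nonzero; the zero tensor needs no computation. Consider the problems
$$\min\{\|\mathcal B\|_0:\ \mathbb U\cdot\mathcal A=\mathcal B,\ \mathbb U\in\mathbb G\},\tag{3}$$
$$\min\{\|\mathcal B\|_1:\ \mathbb U\cdot\mathcal A=\mathcal B,\ \mathbb U\in\mathbb G\}.\tag{4}$$
For a feasible pair, expanding $\mathcal A=\mathbb U^{-1}\cdot\mathcal B$ gives a strongly orthogonal decomposition of length $\|\mathcal B\|_0$. The optimal value of (3) is $\operatorname{rank}_{\rm SO}(\mathcal A)$, and its global minimizers give strongly orthogonal rank decompositions [9, Proposition 2.1].

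### 2.3 Regular tensors

Call $\mathcal A$ *regular* if, for every $\mathcal B$ in its orbit, the linear map $\Omega\mapsto\big((D_\Omega\mathcal B)_x\big)_{x\in Z(\mathcal B)}$ is onto. The next lemma is the usual parameter count.

**Lemma 2.2** *Almost every tensor is regular. If $\mathcal A$ is regular, then $\operatorname{rank}_{\rm SO}(\mathcal A)\ge N-d$, and only finitely many $\mathbb U\in\mathbb G$ satisfy $\|\mathbb U\cdot\mathcal A\|_0=N-d$.*

*Proof* For an index set $Z$, let $\mathbb T_Z$ be the space of tensors that vanish on $Z$. The map $(\mathbb U,\mathcal B)\mapsto\mathbb U^{-1}\cdot\mathcal B$ from $\mathbb G\times\mathbb T_Z$ to $\mathbb T$ has differential
$$(\Omega,\dot{\mathcal B})\mapsto\mathbb U^{-1}\cdot(\dot{\mathcal B}-D_\Omega\mathcal B).$$
This is onto exactly when $\Omega\mapsto(D_\Omega\mathcal B)|_Z$ is onto. Sard's theorem, applied for each $Z$, proves the first claim.

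Regularity forces $|Z(\mathcal B)|\le d$ on the orbit. If $|Z|=d$, the compact set $\{\mathbb U:\mathbb U\cdot\mathcal A\in\mathbb T_Z\}$ is discrete by the inverse function theorem, and hence finite. $\square$

## 3 Augmented Lagrangian method

Let $\delta_{\mathbb G}$ be the indicator function of $\mathbb G$. The augmented Lagrangian of (4) is
$$L_\rho(\mathbb U,\mathcal B;\mathcal X)=\|\mathcal B\|_1+\delta_{\mathbb G}(\mathbb U)+\langle\mathcal X,\mathbb U\cdot\mathcal A-\mathcal B\rangle+\frac\rho2\|\mathbb U\cdot\mathcal A-\mathcal B\|^2.$$
Its limiting subdifferential [14] in $(\mathbb U,\mathcal B)$ is denoted by $\partial L_\rho$. For $\mathcal Y,\mathcal F\in\mathbb T$, define a quadratic form on $\mathfrak g$ by
$$h_{\mathcal Y,\mathcal F}(\Omega)=\langle\mathcal Y,D_\Omega^2\mathcal F\rangle.$$

Given $(\mathbb U,\mathcal B)\in\mathbb G\times\mathbb T$, a multiplier $\mathcal X$, and $\rho,\epsilon>0$, set
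$$\begin{aligned}
&\mathcal F=\mathbb U\cdot\mathcal A,&&\mathcal Y=\mathcal X+\rho(\mathcal F-\mathcal B),\\
&Z=\{x:|b_x|\le\epsilon\},&&T=\{\Omega\in\mathfrak g:(D_\Omega\mathcal F)_x=0\text{ for all }x\in Z\}.
\end{aligned}\tag{5}$$
Let $\hat{\mathcal Y}$ agree with $\mathcal Y$ on $Z$ and with $\operatorname{sign}(\mathcal B)$ elsewhere. The quantity to be tested is
$$\mu_{\rho,\epsilon}(\mathbb U,\mathcal B;\mathcal X)=\min\{h_{\hat{\mathcal Y},\mathcal F}(\Omega):\Omega\in T,\ |\Omega|=1\},\tag{6}$$
with value $+\infty$ if $T=\{0\}$. Otherwise it is the least eigenvalue of a symmetric matrix of size at most $d$.

**Algorithm 3.1** *Inexact ALM with a curvature test*

Choose $\epsilon_s\in(0,1]$ with $\epsilon_s\to0$, and parameters $\rho_1>0$, $\gamma>1$, $\tau\in(0,1)$.

*Step 0.* Choose $\mathcal X_1\in\mathbb T$ and set $s=1$.

*Step 1.* Find $(\mathbb U_s,\mathcal B_s)\in\mathbb G\times\mathbb T$ such that
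$$\operatorname{dist}\big(0,\partial L_{\rho_s}(\mathbb U_s,\mathcal B_s;\mathcal X_s)\big)\le\epsilon_s,\tag{7}$$
$$\mu_{\rho_s,\epsilon_s}(\mathbb U_s,\mathcal B_s;\mathcal X_s)\ge-\epsilon_s.\tag{8}$$

*Step 2.* Set $\mathcal X_{s+1}=\mathcal X_s+\rho_s(\mathbb U_s\cdot\mathcal A-\mathcal B_s)$ and $r_s=\|\mathbb U_s\cdot\mathcal A-\mathcal B_s\|$.

*Step 3.* Set $\rho_{s+1}=\rho_s$ if $s=1$ or $r_s\le\tau r_{s-1}$. Otherwise set $\rho_{s+1}=\gamma\rho_s$. Increase $s$ and return to Step 1.

This is [9, Algorithm 3.1] with the added requirement (8). Section 4 shows that Step 1 can be completed in finitely many iterations for every tensor. It also shows that every local minimizer of the subproblem satisfies (8). Our results therefore apply to Hu's unmodified method whenever its subproblems are solved to local optimality.

### 3.1 KKT points

A feasible pair $(\mathbb U,\mathcal B)$ is a *KKT point* of (4) with multiplier $\mathcal Y$ if
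$$\mathcal Y\in\partial\|\mathcal B\|_1,\qquad\langle\mathcal Y,D_\Omega\mathcal B\rangle=0\quad\text{for all }\Omega\in\mathfrak g.\tag{9}$$
This is [9, (25)], written with the tangent vectors $(\Omega_iU_i)_i$. The form $h_{\mathcal Y,\mathcal B}$ is the Hessian of the Lagrangian in $\mathbb U$. Its number of negative eigenvalues is denoted by $\operatorname{ind}(\mathcal Y,\mathcal B)$.

### 3.2 Concave tensors

Call $\mathcal Y$ *admissible* for $\mathcal F$ if $\|\mathcal Y\|_\infty\le2$ and $\mathcal Y$ differs from $\operatorname{sign}(\mathcal F)$ in at most $d$ entries. Put $\kappa=\sqrt N/(4kn)$.

**Definition 3.2** Let $\Delta\ge0$. A nonzero tensor $\mathcal A$ is *$\Delta$-concave* if every subspace of $\mathfrak g$ of dimension greater than $\Delta$ contains an $\Omega$ with $|\Omega|=1$ such that
$$h_{\mathcal Y,\mathbb U\cdot\mathcal A}(\Omega)\le-\kappa\|\mathcal A\|$$
for all $\mathbb U\in\mathbb G$ and all $\mathcal Y$ admissible for $\mathbb U\cdot\mathcal A$.

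Both regularity and $\Delta$-concavity are invariant under $\mathbb G$ and under positive scaling.

**Proposition 3.3** (Uniform Negative Curvature) *There are absolute constants $C_0\ge1$ and $c_0>0$ with the following property. Put*
$$\Lambda=\max\Big\{\frac{2N}{kn},\,C_0d\log N\Big\},\qquad
\Delta_*=\begin{cases}0&\text{if (1) holds},\\ C_0k^2n^2d\log N/N&\text{otherwise}.\end{cases}\tag{10}$$
*Then a standard Gaussian tensor is regular and $\Delta_*$-concave with probability at least $1-e^{-c_0\Lambda}$.*

The proof is in Appendix B. A first consequence concerns the surrogate itself.

**Proposition 3.4** (Exactness) *If $\mathcal A$ is $\Delta$-concave, then every local minimizer of (4) has $\|\mathcal B\|_0\le N-d+\Delta$. If $\mathcal A$ is regular and $0$-concave, then every local minimizer of (4) is a global minimizer of (3).*

*Proof* Suppose that a local minimizer has $|Z(\mathcal B)|<d-\Delta$. The $\Omega$ for which $D_\Omega\mathcal B$ vanishes on $Z(\mathcal B)$ form a subspace of dimension greater than $\Delta$. Choose $\Omega$ in it as in Definition 3.2.

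Let $\mathcal Y$ equal $\operatorname{sign}(D_\Omega^2\mathcal B)$ on $Z(\mathcal B)$ and $\operatorname{sign}(\mathcal B)$ elsewhere. This tensor is admissible for $\mathcal B$. Expanding $\psi(t)=\|e^{tD_\Omega}\mathcal B\|_1$ entry by entry gives
$$\psi(t)+\psi(-t)-2\psi(0)=t^2h_{\mathcal Y,\mathcal B}(\Omega)+O(|t|^3).$$
This is negative for small $t\ne0$, a contradiction. The second claim follows from Lemma 2.2. $\square$

### 3.3 Global convergence

**Theorem 3.5** (Global Optimality) *Let $\{(\mathbb U_s,\mathcal B_s,\mathcal X_s)\}$ be generated by Algorithm 3.1.*

(i) *For every $\mathcal A$, the sequence is bounded. If $(\mathbb U_*,\mathcal B_*,\mathcal Y_*)$ is a limit point of $\{(\mathbb U_s,\mathcal B_s,\mathcal X_{s+1})\}$, then $(\mathbb U_*,\mathcal B_*)$ is a KKT point of (4) with multiplier $\mathcal Y_*$, and*
$$\|\mathcal B_*\|_0\le N-\operatorname{ind}(\mathcal Y_*,\mathcal B_*).$$

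(ii) *If $\mathcal A$ is regular and $\Delta$-concave, then every limit point satisfies*
$$\|\mathcal B_*\|_0\le N-d+\Delta\le\operatorname{rank}_{\rm SO}(\mathcal A)+\Delta.$$
*For standard Gaussian $\mathcal A$, this holds with $\Delta=\Delta_*$ with probability at least $1-e^{-c_0\Lambda}$.*

(iii) *Suppose that (1) holds and $\mathcal A$ is standard Gaussian. With probability at least $1-\exp(-2c_0N/(kn))$, every limit point is a global minimizer of (3), and thus gives a strongly orthogonal rank decomposition. On the same event, the set of global minimizers of (3) is finite, and the distance from $(\mathbb U_s,\mathcal B_s)$ to this set tends to zero.*

*The events in (ii) and (iii) depend only on $\mathcal A$. They cover all starting points, all parameters and all choices in Step 1 simultaneously.*

For a cubical format, (1) follows from $n^{k-3}\ge\frac14C_0k^3\log n$. Since $\log n\le\sqrt n$, this fails for only finitely many pairs with $k\ge4$ and $n\ge2$. For the format $n\times n\times n$, (10) gives $\Delta_*\le41C_0\,n\log n$.

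The conclusion extends to signal-plus-noise tensors and to tensors of low multilinear rank.

**Corollary 3.6** *Assume (1), and let $\mathcal G\in\mathbb T$ be standard Gaussian.*

(a) *If $\mathcal A_0$ is fixed and $\|\mathcal A_0\|^2\le c_0\Lambda/2$, then the conclusions of Theorem 3.5(iii) hold for $\mathcal A_0+\mathcal G$ with probability at least $1-e^{-c_0\Lambda/4}$.*

(b) *With probability at least $1-e^{-c_0\Lambda}$, the following holds for all $m_i\ge n_i$ and all $W_i\in\mathbb R^{m_i\times n_i}$ with orthonormal columns. The tensor $\tilde{\mathcal A}=(W_1\otimes\cdots\otimes W_k)\mathcal G$ has strongly orthogonal rank $N-d$. If Algorithm 3.1 is applied to any $n_1\times\cdots\times n_k$ orthogonal Tucker core of $\tilde{\mathcal A}$, then every limit point gives a strongly orthogonal rank decomposition of $\tilde{\mathcal A}$.*

Both results are proved in Appendix C.

## 4 Augmented Lagrangian subproblem

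Fix $\mathcal X$, $\rho$ and $\epsilon\in(0,1]$, and write $L=L_\rho(\cdot,\cdot;\mathcal X)$.

### 4.1 Proximal alternating minimization with curvature steps

A *sweep* of proximal alternating minimization (PAM) [2] minimizes $L$ successively over $\mathcal B,U_1,\dots,U_k$. For each block, $c/2$ times the squared distance to its previous value is added, where $c\in[\underline c,\overline c]$ and $\underline c>0$. The first minimization is a soft-thresholding, and the others are polar decompositions [9, Sect. 4.1].

We combine sweeps with negative curvature steps, following the general idea of [1,3]. Use the notation (5), and let $P$ be the projection that sets the entries in $Z$ to zero. For $\Omega\in T$ and $t>0$, define
$$\mathbb U_\pm=e^{\pm t\Omega}\mathbb U,\qquad\mathcal B_\pm=\mathcal B+P(\mathbb U_\pm\cdot\mathcal A-\mathcal F).\tag{11}$$

**Algorithm 4.1** *PAM with curvature steps*

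*Step 0.* Choose $(\mathbb U,\mathcal B)\in\mathbb G\times\mathbb T$ and set
$$t=\min\Big\{\frac{\epsilon}{\|\mathcal A\|},\ \Big(\frac{\epsilon}{2\sqrt N\|\mathcal A\|+\rho\|\mathcal A\|^2}\Big)^{1/2}\Big\}.$$

*Step 1.* Perform one sweep. If $\operatorname{dist}(0,\partial L(\mathbb U,\mathcal B))>\epsilon$, repeat Step 1.

*Step 2.* If $\mu_{\rho,\epsilon}(\mathbb U,\mathcal B;\mathcal X)\ge-\epsilon$, stop. Otherwise take a minimizer $\Omega$ in (6), move to the point in (11) with the smaller value of $L$, and return to Step 1.

The factor matrices remain orthogonal throughout.

### 4.2 Convergence analysis

**Lemma 4.2** *If $\Omega\in T$, $|\Omega|=1$ and $0<t\le\epsilon/\|\mathcal A\|$, then*
$$\min_\pm L(\mathbb U_\pm,\mathcal B_\pm)\le L(\mathbb U,\mathcal B)+\frac{t^2}2h_{\hat{\mathcal Y},\mathcal F}(\Omega)+\frac{t^4}8\big(\|\hat{\mathcal Y}\|\|\mathcal A\|+\rho\|\mathcal A\|^2\big).$$
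*In particular, $\mu_{\rho,\epsilon}\ge0$ at every local minimizer of $L$.*

*Proof* Put $D=D_\Omega$ and $\mathcal E_\pm=(e^{\pm tD}-I)\mathcal F$. The operator $D$ is skew-symmetric with $\|D\|_{\rm op}\le1$, so $\|\mathcal E_\pm\|\le t\|\mathcal A\|\le\epsilon$. Hence no entry of $\mathcal B$ outside $Z$ changes sign in (11). The residual $\mathcal F-\mathcal B$ changes by $(I-P)\mathcal E_\pm$. Therefore
$$L(\mathbb U_\pm,\mathcal B_\pm)-L(\mathbb U,\mathcal B)=\langle\hat{\mathcal Y},\mathcal E_\pm\rangle+\frac\rho2\|(I-P)\mathcal E_\pm\|^2.$$
Since $(I-P)D\mathcal F=0$, Taylor's formula gives
$$\|(I-P)\mathcal E_\pm\|\le\frac{t^2}2\|\mathcal A\|,\qquad
\Big\|\frac{\mathcal E_++\mathcal E_-}2-\frac{t^2}2D^2\mathcal F\Big\|\le\frac{t^4}{24}\|\mathcal A\|.$$
Averaging over the two signs proves the inequality. Letting $t\to0$ proves the last claim. $\square$

**Proposition 4.3**

(i) *Algorithm 4.1 stops after finitely many sweeps, for every tensor and every starting point.*

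(ii) *Let $\|\mathcal A\|=1$ and $0<\epsilon<\min\{1,\kappa\}$. Run Algorithm 3.1 with $\mathcal X_1=0$ and $\epsilon_s=\epsilon$ until $r_s\le\epsilon$. Solve each subproblem by Algorithm 4.1, started at the previous outer iterate, or at a feasible pair when $s=1$. The total number of sweeps and curvature steps is*
$$O\big(k^3N^4\epsilon^{-4}\log^2(N/\epsilon)\big),$$
*with a constant depending only on $\rho_1,\gamma,\tau,\underline c,\overline c$.*

(iii) *In (ii), let $\tilde{\mathcal B}$ be the final $\mathcal B_s$ with all entries of modulus at most $\epsilon$ set to zero. If $\mathcal A$ is $\Delta$-concave, then*
$$\|\tilde{\mathcal B}\|_0\le N-d+\Delta,\qquad\|\mathcal A-\mathbb U_s^{-1}\cdot\tilde{\mathcal B}\|\le(1+\sqrt N)\epsilon.$$

The proof is in Appendix D. The exponents are not optimized. They show that the length guarantee is obtained at polynomial cost.

## 5 Examples

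**Example 5.1** (KKT points of maximal length) Let $\mathcal A$ be regular, let $\bar{\mathbb U}$ maximize $\|\mathbb U\cdot\mathcal A\|_1$, and put $\bar{\mathcal B}=\bar{\mathbb U}\cdot\mathcal A$. For any $\mathcal Y\in\partial\|\bar{\mathcal B}\|_1$ and $\mathbb U\in\mathbb G$,
$$\langle\mathcal Y,\mathbb U\cdot\mathcal A\rangle\le\|\mathbb U\cdot\mathcal A\|_1\le\langle\mathcal Y,\bar{\mathcal B}\rangle.$$
Thus (9) holds for every such $\mathcal Y$. If $\bar b_x=0$, varying $y_x$ shows that $(D_\Omega\bar{\mathcal B})_x=0$ for all $\Omega$, contrary to regularity. Hence this KKT point has length $N$.

With $\mathcal X_1=\operatorname{sign}(\bar{\mathcal B})$, the constant sequence $(\bar{\mathbb U},\bar{\mathcal B},\mathcal X_1)$ satisfies every requirement of Algorithm 3.1 other than (8). It is also what PAM produces from this point when $\underline c>\sqrt N\|\mathcal A\|$.

Indeed, the $\mathcal B$-step returns $\bar{\mathcal B}$ by (9). The $U_j$-step maximizes $\langle S\bar U_j,U_j\rangle$, where $S=cI+\rho BB^{\mathsf T}-XB^{\mathsf T}$ and $B,X$ are the mode-$j$ flattenings of $\bar{\mathcal B},\mathcal X_1$. The matrix $S$ is symmetric by (9) and is positive definite, so this step returns $\bar U_j$. Without (8), the method can therefore return the largest possible length for almost every tensor.

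**Example 5.2** (The exceptional set) Let all $n_i=2$ and $\mathcal A=\mathbf e_1^{\otimes k}+\mathbf e_2^{\otimes k}$, which has a strongly orthogonal decomposition of length two. Take every factor equal to $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. Then $\mathcal B=\mathbb U\cdot\mathcal A$ is supported exactly on the $2^{k-1}$ indices that contain an even number of twos.

The tensor $D_\Omega\mathcal B$ is supported on the remaining indices. It is nonzero for $\Omega\ne0$. To see this, it suffices by conjugation to consider $D_\Omega\mathcal A$, where the contributions of the $k\ge3$ modes have disjoint supports. Consequently
$$\|e^{D_\Omega}\mathcal B\|_1=\|\mathcal B\|_1+\|D_\Omega\mathcal B\|_1+O(|\Omega|^2),$$
and $(\mathbb U,\mathcal B)$ is a strict local minimizer of (4). Moreover, $T=\{0\}$ in (5), so the constant sequence with multiplier $\operatorname{sign}(\mathcal B)$ is a run of Algorithm 3.1. This format satisfies (1) for large $k$. Thus Theorem 3.5(iii) cannot be extended to all tensors.

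## 6 Conclusions

Under condition (1), one curvature test strengthens the KKT guarantee of [9] to global optimality for the $l_0$ problem, for all tensors outside a set of exponentially small Gaussian measure. For the same tensors, the $l_1$ surrogate is exact at every local minimizer.

It remains open whether the excess $O(n\log n)$ for order three can be removed. Tensors of strongly orthogonal rank below $N-d$ form a null set. Apart from Corollary 3.6(b), our probabilistic results do not address them.

## Appendix A. Probabilistic tools

We use three standard facts.

* **Hanson–Wright inequality** [15, Theorem 1.1]. Let $\xi$ have independent centered coordinates of subgaussian norm at most $b$. For every matrix $K$ and $u>0$,
$$\mathbb P\big(|\langle\xi,K\xi\rangle-\mathbb E\langle\xi,K\xi\rangle|>u\big)\le2\exp\Big(-c\min\Big\{\frac{u^2}{b^4\|K\|^2},\frac u{b^2\|K\|_{\rm op}}\Big\}\Big),$$
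where $c>0$ is absolute.
* **Gaussian norm.** A standard Gaussian tensor satisfies $\mathbb P(\|\mathcal G\|>2\sqrt N)\le e^{-N/2}$.
* **Nets.** For $0<\eta\le1$, every subset of the unit ball of a $p$-dimensional normed space contains an $\eta$-net of itself with at most $(3/\eta)^p$ points.

## Appendix B. Proof of Proposition 3.3

*Proof* Let $\mathcal G$ be standard Gaussian. It is almost surely regular by Lemma 2.2. If $\Lambda>N$, then (1) fails and $\Delta_*>k^2n^2>d$, so concavity is vacuous. Assume from now on that $\Lambda\le N$, and put
$$\mathbb D=\{D_\Omega:\ \|D_\Omega\|_{\rm op}=1,\ \|D_\Omega\|^2\ge\Lambda\}.$$
We show that, with probability at least $1-e^{-c_0\Lambda}$, we have $\|\mathcal G\|\le2\sqrt N$ and
$$\langle\mathcal Y,D^{\mathsf T}D\,(\mathbb U\cdot\mathcal G)\rangle\ge\tfrac14\|D\|^2\tag{12}$$
for all $D\in\mathbb D$, all $\mathbb U\in\mathbb G$ and all $\mathcal Y$ admissible for $\mathbb U\cdot\mathcal G$.

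**Part I. One point and one direction.** Fix $\mathbb U'\in\mathbb G$ and $D'\in\mathbb D$. Put
$$\mathcal F'=\mathbb U'\cdot\mathcal G,\qquad\mathcal S'=\operatorname{sign}(\mathcal F'),\qquad K'=D'^{\mathsf T}D',\qquad\theta'=\operatorname{tr}K'\ge\Lambda.$$
The tensor $\mathcal F'$ is standard Gaussian, $\|K'\|_{\rm op}=1$, and $\|K'\|^2\le\theta'$. Each of $\xi_\pm=\mathcal F'\pm\mathcal S'$ has independent centered entries, with variance $2\pm2\sqrt{2/\pi}$ and subgaussian norm bounded by an absolute constant. Moreover,
$$4\langle\mathcal S',K'\mathcal F'\rangle=\langle\xi_+,K'\xi_+\rangle-\langle\xi_-,K'\xi_-\rangle.$$
Apply the Hanson–Wright inequality to $\xi_+$, $\xi_-$ and $\mathcal F'$ with $u=\theta'/10$. For an absolute constant $c_1>0$, with probability at least $1-6e^{-c_1\Lambda}$,
$$\langle\mathcal S',K'\mathcal F'\rangle\ge\Big(\sqrt{2/\pi}-\frac1{20}\Big)\theta'\ge\frac7{10}\theta',\qquad
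\|K'\mathcal F'\|^2\le\langle\mathcal F',K'\mathcal F'\rangle\le2\theta'.\tag{13}$$

Let $\eta=N^{-3}$, and call an entry of $\mathcal F'$ *small* if its modulus is at most $2\eta\sqrt N$. Each entry is small with probability at most $2N^{-5/2}$. The probability of at least $q$ small entries is thus at most $(2N^{-3/2})^q\le e^{-q}$. Taking $q=\lceil\Lambda/900\rceil$ shows that, with probability at least $1-e^{-\Lambda/900}$,
$$\mathcal F'\text{ has at most }\Lambda/900\text{ small entries}.\tag{14}$$

**Part II. Nets.** Take an $\eta/k$-net of each $\mathbb O(n_i)$ and an $\eta$-net of $\mathbb D$, all in the operator norm. Since $\sum_in_i^2\le4d$ and $3k\le N^2$, the product net in $\mathbb G$ has at most $N^{20d}$ points. The net of $\mathbb D$ has at most $N^{4d}$ points.

Set $c_0=\frac12\min\{c_1,1/900\}$ and $C_0=25/c_0$. Consider the event that $\|\mathcal G\|\le2\sqrt N$ and that (13) and (14) hold at all net points. Since $C_0d\log N\le\Lambda\le N$, its complement has probability at most
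$$e^{-N/2}+N^{20d}e^{-\Lambda/900}+6N^{24d}e^{-c_1\Lambda}\le N^{25d}e^{-2c_0\Lambda}\le e^{-c_0\Lambda}.$$
We work on this event. Note also that $d\le\Lambda/900$.

**Part III. All points and directions.** Let $\mathbb U,D,\mathcal Y$ be as in (12), and put $\mathcal F=\mathbb U\cdot\mathcal G$, $K=D^{\mathsf T}D$ and $\theta=\operatorname{tr}K$. Choose nearby net points $\mathbb U',D'$. Then
$$\|\mathcal F-\mathcal F'\|\le2\eta\sqrt N,\qquad\|K-K'\|_{\rm op}\le2\eta,\qquad|\theta-\theta'|\le2\eta N.$$
The signs of $\mathcal F$ and $\mathcal F'$ can differ only at small entries of $\mathcal F'$. Hence $\mathcal Y-\mathcal S'$ has at most $d+\Lambda/900\le\Lambda/450$ nonzero entries, each of modulus at most three. So $\|\mathcal Y-\mathcal S'\|^2\le\Lambda/50$, and (13) gives
$$\langle\mathcal Y,K'\mathcal F'\rangle\ge\frac7{10}\theta'-\sqrt{\Lambda/50}\,\sqrt{2\theta'}\ge\frac12\theta'.$$
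In addition,
$$|\langle\mathcal Y,K\mathcal F-K'\mathcal F'\rangle|\le2\sqrt N\big(4\eta\sqrt N+2\eta\sqrt N\big)=12\eta N.$$
Therefore $\langle\mathcal Y,K\mathcal F\rangle\ge\theta/2-13N^{-2}\ge\theta/4$, because $\theta\ge1$ and $N\ge8$. This proves (12).

**Part IV. Concavity.** Let $T\subseteq\mathfrak g$ have dimension greater than $\Delta_*$. It contains an $\Omega$ with $|\Omega|=1$ and $\|D_\Omega\|^2\ge\Lambda\|D_\Omega\|_{\rm op}^2$. If (1) holds, this follows from (2), since $\Lambda=2N/(kn)$. Otherwise it follows from Lemma 2.1, since $\Delta_*=k^2n^2\Lambda/N$.

The choice of $\Omega$ does not depend on $\mathbb U$ or $\mathcal Y$. Using $D_\Omega^2=-D_\Omega^{\mathsf T}D_\Omega$, the homogeneity of (12), and (2), we obtain
$$h_{\mathcal Y,\mathbb U\cdot\mathcal G}(\Omega)\le-\frac14\|D_\Omega\|^2\le-\frac N{2kn}\le-\kappa\|\mathcal G\|.\qquad\square$$

## Appendix C. Proofs of Theorem 3.5 and Corollary 3.6

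*Proof of Theorem 3.5* (i) The first-order part follows [9, Appendix C]. Put $\mathcal F_s=\mathbb U_s\cdot\mathcal A$, and take a subgradient of norm at most $\epsilon_s$ as in (7). Its $\mathcal B$-component lies in $\partial\|\mathcal B_s\|_1-\mathcal X_{s+1}$. Pair its $\mathbb U$-component with the tangent vector $\Omega\mathbb U_s$, whose norm is at most $|\Omega|$. This gives
$$\operatorname{dist}(\mathcal X_{s+1},\partial\|\mathcal B_s\|_1)\le\epsilon_s,\qquad|\langle\mathcal X_{s+1},D_\Omega\mathcal F_s\rangle|\le\epsilon_s|\Omega|.\tag{15}$$
Thus $\|\mathcal X_{s+1}\|_\infty\le2$. It follows that $\rho_sr_s=\|\mathcal X_{s+1}-\mathcal X_s\|$ is bounded, and so is $\mathcal B_s$.

If $\rho_s\to\infty$, then $r_s\to0$. Otherwise $r_s\le\tau r_{s-1}$ for all large $s$, and again $r_s\to0$. Every limit point is therefore feasible. It satisfies (9) by (15) and the closedness of the subdifferential.

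Now restrict to a subsequence converging to $(\mathbb U_*,\mathcal B_*,\mathcal Y_*)$, and put $z=|Z(\mathcal B_*)|$. Suppose that $\operatorname{ind}(\mathcal Y_*,\mathcal B_*)>z$. Then there are $\alpha>0$ and a subspace $W\subseteq\mathfrak g$ of dimension $z+1$ on which $h_{\mathcal Y_*,\mathcal B_*}(\Omega)\le-\alpha|\Omega|^2$.

Let $Z_s,T_s,\hat{\mathcal Y}_s$ be the objects in (5) and (6) at iteration $s$. Since $\epsilon_s\to0$, we have $Z_s\subseteq Z(\mathcal B_*)$ for large $s$. Hence $T_s$ has codimension at most $z$, and $T_s\cap W\ne\{0\}$. By (15), $\|\hat{\mathcal Y}_s-\mathcal X_{s+1}\|\le\epsilon_s$, so the forms $h_{\hat{\mathcal Y}_s,\mathcal F_s}$ converge to $h_{\mathcal Y_*,\mathcal B_*}$. The left side of (8) is then at most $-\alpha/2$ for large $s$, a contradiction.

(ii) By boundedness, every limit point of the pairs extends to a limit point of the triples. Suppose that $z<d-\Delta$. Then $\mathcal Y_*$ is admissible for $\mathcal B_*$. By Definition 3.2, any subspace on which $h_{\mathcal Y_*,\mathcal B_*}$ is nonnegative has dimension at most $\Delta$. Thus $\operatorname{ind}(\mathcal Y_*,\mathcal B_*)\ge d-\Delta>z$, contrary to (i). This proves the first inequality. Lemma 2.2 gives the second, and Proposition 3.3 gives the probability.

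(iii) Here $\Delta_*=0$ and $\Lambda=2N/(kn)$. On the event of Proposition 3.3,
$$N-d\le\operatorname{rank}_{\rm SO}(\mathcal A)\le\|\mathcal B_*\|_0\le N-d.$$
So every limit point solves (3). The solution set is finite by Lemma 2.2. The distance to it tends to zero because the sequence is bounded. $\square$

*Proof of Corollary 3.6* (a) Let $E$ be the set of tensors that are not both regular and $0$-concave. This set is semialgebraic, and hence measurable. A change of measure and the Cauchy–Schwarz inequality give
$$\mathbb P(\mathcal A_0+\mathcal G\in E)=\mathbb E\big[1_E(\mathcal G)\,e^{\langle\mathcal A_0,\mathcal G\rangle-\|\mathcal A_0\|^2/2}\big]\le e^{-c_0\Lambda/2}e^{\|\mathcal A_0\|^2/2}\le e^{-c_0\Lambda/4}.$$

(b) Condition (1) implies $n_i\le N/n_i$. Thus, almost surely, all flattenings of $\mathcal G$ have full row rank, and every core in the statement lies in the orbit of $\mathcal G$. On the event of Proposition 3.3, each limit point therefore gives a strongly orthogonal decomposition of $\tilde{\mathcal A}$ of length $N-d$. It remains to exclude shorter decompositions in the larger space.

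Fix $m_1,\dots,m_k$. Let $\Sigma$ be the semialgebraic set of pairs $(\mathcal C,\mathcal B)$ such that

* $\mathcal C\in\mathbb T$ has flattenings of full row rank;
* $\mathcal B=(V_1\otimes\cdots\otimes V_k)\mathcal C$ for some $V_i\in\mathbb R^{m_i\times n_i}$ with orthonormal columns;
* $\|\mathcal B\|_0<N-d$.

The possible $\mathcal B$ form a set of dimension less than $N-d$. The tensor $\mathcal B$ determines the range of each $V_i$, and hence determines $\mathcal C$ up to the action of $\mathbb G$. So the fibers over $\mathcal B$ have dimension at most $d$, and $\dim\Sigma<N$ by semialgebraic triviality [4, Sect. 9.3]. The tensors $\mathcal C$ that occur form a null set. A countable union over $(m_1,\dots,m_k)$ completes the proof. $\square$

## Appendix D. Proof of Proposition 4.3

*Proof* (i) Let a sweep move $(\mathbb U,\mathcal B)$ to $(\mathbb U^+,\mathcal B^+)$, and let $\sigma$ be the Euclidean distance between these points. By construction, $L$ decreases by at least $\underline c\sigma^2/2$. As in [9, Appendix D], we also have
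$$\operatorname{dist}(0,\partial L(\mathbb U^+,\mathcal B^+))\le M\sigma,\qquad M=\overline c+\sqrt k\,\|\mathcal A\|\big(\rho+k\|\mathcal X\|+k\rho\|\mathcal B^+\|\big).\tag{16}$$

To verify (16), note that on $\mathbb G\times\mathbb T$ the smooth part of $L$ equals
$$\langle\mathcal X-\rho\mathcal B,\mathbb U\cdot\mathcal A\rangle-\langle\mathcal X,\mathcal B\rangle+\frac\rho2\big(\|\mathcal A\|^2+\|\mathcal B\|^2\big).$$
Its gradient in $\mathcal B$ is $\rho(\mathcal B-\mathbb U\cdot\mathcal A)-\mathcal X$. Its gradient in $U_j$ is the mode-$j$ flattening of $\mathcal X-\rho\mathcal B$ times $V_j^{\mathsf T}$, where $V_j$ is the mode-$j$ flattening of $\mathbb U\cdot\mathcal A$ with $U_j$ replaced by $I$. Between the update of a block and the end of the sweep, $\mathbb U\cdot\mathcal A$ and $V_j$ change by at most $\sqrt k\,\sigma\|\mathcal A\|$. The optimality conditions of the $k+1$ block problems now give (16).

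Completing the square gives
$$L(\mathbb U,\mathcal B)\ge\|\mathcal B\|_1-\frac{\|\mathcal X\|^2}{2\rho}.\tag{17}$$
Whenever Step 2 is reached, $\|\hat{\mathcal Y}\|_\infty\le2$, as in (15). By Lemma 4.2 and the choice of $t$, each curvature step decreases $L$ by at least $\epsilon t^2/4$.

Thus $L$ never increases, and (17) bounds $\mathcal B$ along the run. Let $\bar M$ be the resulting bound on $M$. Every sweep other than the last, together with the curvature step following it if there is one, decreases $L$ by at least
$$\min\Big\{\frac{\underline c\,\epsilon^2}{2\bar M^2},\ \frac{\epsilon t^2}4\Big\}.\tag{18}$$
By (17), the algorithm stops.

(ii) By (15), $\|\mathcal X_s\|\le2\sqrt N$, so $r_s\le4\sqrt N/\rho_s$. If iteration $s$ is not the last, then $\rho_s<4\sqrt N/\epsilon$. Hence all penalties are $O(\sqrt N/\epsilon)$, and the penalty increases $O(\log(N/\epsilon))$ times. While it is unchanged, $r_s$ contracts by the factor $\tau$ from a value at most $4\sqrt N/\rho_1$. There are therefore $O(\log^2(N/\epsilon))$ outer iterations.

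The first subproblem starts at a value of at most $\sqrt N$. For $s\ge2$, the starting value is at most
$$\sqrt N(1+r_{s-1})+2\sqrt N\,r_{s-1}+\frac\gamma2\rho_{s-1}r_{s-1}^2=O(N).$$
By (17), the total decrease within a subproblem is $O(N)$, and $\|\mathcal B\|=O(N)$ throughout. Thus $\bar M=O(k^{3/2}N^{3/2}/\epsilon)$ and $t^{-2}=O(\sqrt N/\epsilon^2)$. By (18), each subproblem takes $O(k^3N^4\epsilon^{-4})$ sweeps, and no more curvature steps than sweeps.

(iii) Use the notation (5) at the final iterate. Since $\|\mathcal F-\mathcal B\|\le\epsilon$, the signs of $\mathcal F$ and $\mathcal B$ agree outside $Z$. If $|Z|<d-\Delta$, then $\hat{\mathcal Y}$ is admissible for $\mathcal F$ and $\dim T>\Delta$. Definition 3.2 gives $\mu_{\rho,\epsilon}\le-\kappa<-\epsilon$, contrary to (8). Hence $|Z|\ge d-\Delta$. Setting the entries in $Z$ to zero changes $\mathcal B$ by at most $\sqrt N\epsilon$, which proves both bounds. $\square$
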